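# Event-triggered backstepping control of reaction–diffusion PDEs: a counterexample and a short proof of the corrected stability theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the event-triggered backstepping control of Espitia, Karafyllis and Krstic (arXiv:1909.10472, September 2019). The plant is a constant-parameter reaction–diffusion PDE with Dirichlet actuation, unstable or neutrally stable in open loop. Their main theorem asserts well-posedness and global exponential stability in $L^2$ under a small-gain condition. The stability assertion is false as stated: for every value of the triggering parameter, an explicit smooth solution never triggers an update and tends to a nonzero equilibrium. We prove that the assertion holds under the same condition, with a misprint in the gain corrected, once the holding time is capped by any finite constant. For the unmodified trigger we prove a uniform dwell-time and well-posedness and, under the small-gain condition, Lyapunov stability with geometric decay in the number of events. The proofs use only the backstepping transformation and sine series.

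## 1 Introduction

A digital controller holds its output constant between updates. In event-triggered control, an update takes place when the error caused by holding exceeds a state-dependent threshold [3,11]. The analysis of such a scheme has to show that updates do not accumulate, which is usually done by finding a minimal dwell-time, and that the stability of the continuous-time design is preserved.

For parabolic PDEs with boundary actuation, sampled-data control is studied in [5], and dynamic triggers combined with observers in [6,9]. Abstract evolution equations are treated in [1,12,13]. In particular, Wakaiki and Sano obtain a uniform dwell-time for compact feedback operators when the threshold is proportional to the norm of the last sampled state [12, Theorem 3.6]. For bounded control operators and small thresholds, they prove exponential stability after imposing an upper bound on the inter-event times [12, Theorem 4.1]. They also observe that their estimates do not give convergence without such a bound [13, Remark 2.5].

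Espitia, Karafyllis and Krstic [2] consider backstepping control through a Dirichlet boundary condition, for which the control operator is unbounded. Their threshold involves both the current and the last sampled state, and no upper bound is placed on the inter-event times. The main result, [2, Theorem 2], states that a small-gain condition implies well-posedness and global exponential stability. Its proof combines an energy estimate, a modal truncation of the control gain, and two results imported from [5]: an existence theorem and an input-to-state stability (ISS) estimate.

**That theorem cannot be proved as stated, because its stability assertion is false.** We therefore give a short proof of the parts that are true and of a corrected stability assertion. Under the standing assumption of [2] that the open loop is not asymptotically stable, the contributions are the following.

- We derive the uniform dwell-time from a single identity. Well-posedness follows. Both hold for the original trigger and every value of its parameter (Theorem 1 and Corollary 1).
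- We prove global exponential stability when the holding time is capped by an arbitrary finite $T$ (Theorem 2). The hypothesis is the small-gain condition of [2], with a misprint corrected (Remark 2), and it does not involve $T$. Without the cap, the same estimate gives Lyapunov stability and geometric decay in the number of events (Corollary 2).
- We show that without the cap the origin is not even locally attractive, however small the triggering parameter is (Theorem 3).

Several ideas come from earlier work. The dwell-time identity is an elementary rank-one form of the argument in [12, Lemma 3.5], which builds on [8]. The cap is the one used in [12]. Estimating the target system mode by mode, and reading its gain from a steady state, is due to Karafyllis and Krstic [4,5]. The closing small-gain step follows [2]. All references to [2] are to the September 2019 preprint. We have not examined its later conference and journal versions and claim nothing about them.

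Section 2 presents the system and solves it for a constant input. Section 3 defines the trigger and contains the main results. Section 4 works out an example, and Section 5 concludes.

**Notations.** We write $\mathbb R_+=[0,\infty)$ and $u[t]=u(t,\cdot)$. The inner product and norm of $L^2(0,1)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The functions $\phi_n(x)=\sqrt2\sin(n\pi x)$, $n\ge1$, form an orthonormal basis, and $f_n=\langle f,\phi_n\rangle$ denotes the $n$-th coefficient of a function $f$. The Bessel and modified Bessel functions of the first kind and order one are $J_1$ and $I_1$.

## 2 Preliminaries and problem description

Consider the system

$$
u_t=\theta u_{xx}+\lambda u,\qquad u(t,0)=0,\qquad u(t,1)=U(t),\qquad u[0]=u_0\in L^2(0,1). \tag{1}
$$

As in [2], we assume throughout that $\theta>0$ and $\lambda\ge\theta\pi^2$. Fix a design parameter $c\ge0$ and set

$$
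\kappa=\frac{\lambda+c}{\theta},\qquad \omega=\sqrt{\lambda/\theta},\qquad \lambda_n=\theta n^2\pi^2-\lambda,\qquad \mu_n=\theta n^2\pi^2+c .
$$

The function $\psi(x)=\sin(\omega x)$ is an equilibrium of (1) for the constant input $\psi(1)$.

The backstepping kernels, which are smooth on $0\le y\le x\le1$, are

$$
K(x,y)=-\kappa y\,\frac{I_1\big(\sqrt{\kappa(x^2-y^2)}\big)}{\sqrt{\kappa(x^2-y^2)}},\qquad
L(x,y)=-\kappa y\,\frac{J_1\big(\sqrt{\kappa(x^2-y^2)}\big)}{\sqrt{\kappa(x^2-y^2)}} .
$$

The only result that our proofs quote is the classical continuous-time design [7,10], which is also the starting point of [2]. It says that the operator

$$
(\mathcal Kf)(x)=f(x)-\int_0^xK(x,y)f(y)\,dy
$$

is invertible on $L^2(0,1)$, with $(\mathcal K^{-1}g)(x)=g(x)+\int_0^xL(x,y)g(y)\,dy$, and that

$$
\mathcal K(\theta f''+\lambda f)=\theta(\mathcal Kf)''-c\,\mathcal Kf\qquad\text{for } f\in C^2([0,1]) \text{ with } f(0)=0. \tag{2}
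$$

By the Cauchy–Schwarz inequality, the norms of $\mathcal K$ and $\mathcal K^{-1}$ are at most

$$
\tilde K=1+\Big(\int_0^1\!\!\int_0^xK^2\,dy\,dx\Big)^{1/2},\qquad \tilde L=1+\Big(\int_0^1\!\!\int_0^xL^2\,dy\,dx\Big)^{1/2},
$$

respectively. The control gain is $k(y)=K(1,y)$. It satisfies $k(1)=-\kappa/2\ne0$.

### 2.1 Emulation of the backstepping design

Given event times $0=t_0<t_1<\cdots$, the input and the actuation deviation are

$$
U(t)=\langle k,u[t_j]\rangle,\qquad d(t)=\langle k,u[t_j]-u[t]\rangle,\qquad t\in[t_j,t_{j+1}). \tag{3}
$$

By (2), the function $w[t]=\mathcal Ku[t]$ solves the target system

$$
w_t=\theta w_{xx}-cw,\qquad w(t,0)=0,\qquad w(t,1)=d(t). \tag{4}
$$

Let $h$ be the steady state of (4) for $d\equiv1$. Thus $h(x)=\sinh(px)/\sinh p$ with $p=\sqrt{c/\theta}$ if $c>0$, and $h(x)=x$ if $c=0$. Direct integration gives

$$
\|h\|=\frac{\sqrt{\sinh 2p-2p}}{2\sqrt p\,\sinh p}\quad(c>0),\qquad \|h\|=\frac1{\sqrt3}\quad(c=0). \tag{5}
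$$

### 2.2 Well-posedness issues

Solutions are understood as in [2,5]. The map $t\mapsto u[t]$ is continuous in $L^2(0,1)$, and $u[t]\in C^2([0,1])$ for $t>0$. Moreover $u\in C^1(I\times[0,1])$, where $I$ is the time interval with the event times removed, and the PDE and boundary conditions hold for $t\in I$. Since $K$ is smooth, $w$ inherits this regularity.

**Lemma 1.** *Let $\alpha\in\mathbb R$, and let $y$ solve $y_t=\theta y_{xx}+\alpha y$, $y(t,0)=0$, $y(t,1)=v(t)$. Then each coefficient $y_n(t)=\langle y[t],\phi_n\rangle$ is continuous, and*

$$
\dot y_n=(\alpha-\theta n^2\pi^2)\,y_n-\theta\phi_n'(1)\,v\qquad\text{on } I .
$$

*Proof.* Differentiate under the integral sign and integrate by parts twice. ∎

Define the symmetric operators $S(t)f=\sum_{n\ge1}e^{-\lambda_nt}f_n\phi_n$ for $t\ge0$.

**Proposition 1.** *For a constant input $U$ and initial state $f\in L^2(0,1)$, system (1) has exactly one solution on any time interval starting at $0$. It is*

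$$
u[t]=S(t)f+U\,z[t], \tag{6}
$$

*where $z\in C^0(\mathbb R_+;L^2(0,1))$ does not depend on $f$ or $U$, and $z[0]=0$.*

*Proof.* Lemma 1 determines every coefficient of a solution, which gives uniqueness. The series $S(t)f$ is continuous in $L^2$ by dominated convergence. For $t>0$ it can be differentiated termwise any number of times, so it solves (1) with zero input. The function

$$
q(t,x)=\begin{cases}\dfrac{\sin\omega x}{\sin\omega}, & \sin\omega\ne0,\\[2ex] \dfrac{x\cos\omega x-2\theta\omega t\sin\omega x}{\cos\omega}, & \sin\omega=0,\end{cases}
$$

solves the PDE with $q(t,0)=0$ and $q(t,1)=1$. Take $z[t]=q[t]-S(t)q[0]$. ∎

## 3 Event-triggered boundary control and main results

**Definition 1.** Let $\beta>0$ and $T\in(0,\infty]$. The input is given by (3), with $t_0=0$ and

$$
t_{j+1}=\min\Big\{t_j+T,\ \inf\big\{t>t_j:\ |d(t)|>\beta\|k\|\big(\|u[t]\|+\|u[t_j]\|\big)\big\}\Big\}. \tag{7}
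$$

Here $u$ and $d$ are computed with the input held at $\langle k,u[t_j]\rangle$, and $\inf\emptyset=\infty$. If $t_{j+1}=\infty$, then $t_j$ is the last event.

The case $T=\infty$ is exactly the controller of [2, Definition 1]. A finite $T$ forces an update whenever $T$ time units pass without one.

### 3.1 Avoidance of the Zeno phenomenon

**Theorem 1.** *For every $\beta>0$ there is $\tau>0$, independent of $u_0$ and $T$, such that $t_{j+1}-t_j\ge\min\{\tau,T\}$ for every event time $t_j$.*

*Proof.* By (3), (6) and the symmetry of $S(s)$, the deviation under the held input is

$$
d(t_j+s)=\langle r(s),u[t_j]\rangle,\qquad r(s):=k-S(s)k-\langle k,z[s]\rangle\,k . \tag{8}
$$

The curve $r$ does not depend on the state, is continuous in $L^2$, and starts at $r(0)=0$. Choose $\tau>0$ such that $\|r(s)\|\le\beta\|k\|$ on $[0,\tau]$. For these $s$ we have $|d(t_j+s)|\le\beta\|k\|\,\|u[t_j]\|$, so the inequality in (7) does not hold. ∎

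**Corollary 1.** *For all $\beta>0$, $T\in(0,\infty]$ and $u_0\in L^2(0,1)$, the closed-loop system (1), (3), (7) has a unique solution on $\mathbb R_+$.*

*Proof.* Given $u[t_j]$, Proposition 1 and (7) determine $t_{j+1}$ and the solution up to that time. By Theorem 1, the intervals $[t_j,t_{j+1})$ cover $\mathbb R_+$. ∎

**Remark 1.** For $T=\infty$ these are Theorem 1 and Corollary 1 of [2]. Identity (8) moves the evolution from the unknown state onto the fixed function $k$. This removes the energy estimate, the truncation of $k$ and the differential inequality for the truncated deviation used in [2]. It also avoids the extrapolation space and the two compact-operator lemmas used in the general setting of [12].

### 3.2 Stability result

The threshold in (7) contains the stored value $\|u[t_j]\|$, which does not decrease while the input is held. We therefore measure decay with a clock that pauses when the latest event is more than $R$ time units old. For $R\in(0,\infty)$, let

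$$
m(0)=0,\qquad m(t)=m(t_j)+\min\{t-t_j,R\}\quad\text{for } t_j\le t\le t_{j+1}.
$$

If no inter-event time exceeds $R$, then $m(t)=t$. We also write

$$
\gamma_\sigma=\frac{\mu_1}{\mu_1-\sigma}\,\|h\|,\qquad 0<\sigma<\mu_1 .
$$

**Theorem 2.** *Assume the small-gain condition*

$$
2\beta\,\|h\|\,\|k\|\,\tilde L<1. \tag{9}
$$

*Let $R\in(0,\infty)$, and choose $\sigma\in(0,\mu_1)$ such that*

$$
\Phi:=(1+e^{\sigma R})\,\beta\gamma_\sigma\|k\|\tilde L<1 ,
$$

*which by (9) holds for all small $\sigma$. Put $M=\tilde K\tilde L/(1-\Phi)$. Then, for all $T\in(0,\infty]$ and $u_0\in L^2(0,1)$, the closed-loop solution satisfies*

$$
\|u[t]\|\le Me^{-\sigma m(t)}\|u_0\|,\qquad t\ge0. \tag{10}
$$

*In particular, for every finite $T$ the closed-loop system is globally exponentially stable, since the choice $R=T$ gives*

$$
\|u[t]\|\le Me^{-\sigma t}\|u_0\|,\qquad t\ge0. \tag{11}
$$

*Proof.* Let $E(t)=e^{\sigma m(t)}$. Fix $t^*>0$, and let $N$ be the maximum of the continuous function $E(t)\|u[t]\|$ on $[0,t^*]$.

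For $s\in[t_j,t_{j+1})$, rule (7) gives $|d(s)|\le\beta\|k\|(\|u[s]\|+\|u[t_j]\|)$. For the same $s$ we have $E(s)\le e^{\sigma R}E(t_j)$. Hence

$$
E(s)|d(s)|\le D:=(1+e^{\sigma R})\,\beta\|k\|N,\qquad 0\le s\le t^*. \tag{12}
$$

Lemma 1 applied to the steady state $h$ gives $-\theta\phi_n'(1)=\mu_nh_n$. Applied to $w$, it then gives

$$
\dot w_n=-\mu_nw_n+\mu_nh_n\,d .
$$

Since $w_n$ is continuous, $d$ is bounded on $[0,t^*]$ and this interval contains finitely many events, variation of constants applies. Using $E(0)=1$ and $E(t)\le e^{\sigma(t-s)}E(s)$ for $s\le t$, we obtain, for $t\le t^*$,

$$
E(t)|w_n(t)|\le|w_n(0)|+\mu_n|h_n|\,D\int_0^te^{-(\mu_n-\sigma)(t-s)}ds\le|w_n(0)|+\frac{\mu_1}{\mu_1-\sigma}\,D\,|h_n| .
$$

The triangle inequality in $\ell^2$ and Parseval's identity yield $E(t)\|w[t]\|\le\|w[0]\|+\gamma_\sigma D$. Since $\|u[t]\|\le\tilde L\|w[t]\|$ and $\|w[0]\|\le\tilde K\|u_0\|$, it follows that

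$$
N\le\tilde K\tilde L\|u_0\|+\Phi N .
$$

Thus $N\le M\|u_0\|$. As $t^*$ is arbitrary, (10) follows. ∎

This completes the proof of the corrected theorem. The two remarks below compare its hypothesis and constants with those of [2].

**Remark 2 (The small-gain condition).** The hypothesis of [2, Theorem 2] is

$$
\Phi_e:=2\beta\gamma\|k\|\tilde L<1,\qquad \gamma=\sqrt{1+b}\;\gamma_\sigma,
$$

with free parameters $b>0$ and $\sigma\in(0,\mu_1)$. It holds for some choice of these parameters exactly when (9) holds, so Theorem 2 covers the same range of $\beta$.

For $c>0$, formula (42) of [2] omits the square root in the numerator of (5). We treat this as a misprint for two reasons. Without the root, the expression tends to $0$ instead of $1/\sqrt3$ as $c\to0$. It also forces $\gamma>0.69$ for $\theta=c=1$, whereas [2] reports $\gamma=0.574$ for these data. Theorem 3 below holds for every $\beta$, so it does not depend on this reading.

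**Remark 3 (The constants).** Suppose that $\Phi_e<1$ for given $b$ and $\sigma$. The estimate claimed in [2] is (11) with this $\sigma$ and with the constant $\sqrt{1+b^{-1}}\,\tilde K\tilde L/(1-\Phi_e)$. Either of the following corrections gives the same $\sigma$ and a smaller constant.

1. Take a cap $T$ with $1+e^{\sigma T}\le2\sqrt{1+b}$. Then $\Phi\le\Phi_e$ for $R=T$.
2. Keep $T=\infty$, and replace $\|u[t_j]\|$ in (7) by $e^{-\sigma(t-t_j)}\|u[t_j]\|$. In the proof of Theorem 1, choose $\tau$ such that $\|r(s)\|\le\beta\|k\|e^{-\sigma s}$ on $[0,\tau]$. In the proof of Theorem 2, take $E(t)=e^{\sigma t}$. Then (12) holds with $D=2\beta\|k\|N$, and the rest is unchanged, with $2\beta\gamma_\sigma\|k\|\tilde L<\Phi_e$ in place of $\Phi$.

Exponentially decaying terms in a threshold are a standard device; see, for example, [1].

For the original trigger, Theorem 2 has the following consequences.

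**Corollary 2.** *Let $T=\infty$, assume (9), and let $R,\sigma,M$ be as in Theorem 2.*

*(a) Every solution satisfies $\|u[t]\|\le Me^{-\sigma j\min\{\tau,R\}}\|u_0\|$ for $t\ge t_j$. In particular, the origin is Lyapunov stable, and every solution with infinitely many events tends to zero.*

*(b) Estimate (11) holds along every solution with $t_{j+1}-t_j\le R$ for all $j$.*

*(c) Every solution with finitely many events converges in $L^2$ to a multiple of $\psi$.*

*Proof.* Parts (a) and (b) follow from (10), because $m(t_j)\ge j\min\{\tau,R\}$ by Theorem 1, and $m(t)=t$ in case (b).

For (c), let $t_j$ be the last event and $U$ the last input. Then $u[t_j+s]=Uq[s]+S(s)g$ with $g=u[t_j]-Uq[0]$. The left side is bounded by (a), and $q$ grows at most linearly. Hence $g_n=0$ whenever $\lambda_n<0$. If $\lambda_n=0$, then $\phi_n=\sqrt2\,\psi$. So $S(s)g$ converges to a multiple of $\psi$, possibly zero. It follows that $Uq[s]$ is bounded, so either $U=0$ or $q=\psi/\sin\omega$. ∎

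### 3.3 Loss of convergence without the cap

The limit in Corollary 2(c) need not be zero. A rapidly decaying mode can make the stored norm large while contributing little to the deviation. The threshold then stays high after that mode has disappeared.

**Theorem 3.** *Let $T=\infty$. For all $\theta>0$, $\lambda\ge\theta\pi^2$, $c\ge0$ and $\beta>0$, there is $u_0\in C^\infty([0,1])$ whose closed-loop solution has no event after $t_0=0$ and converges to $\psi\ne0$. The origin is not locally attractive. In particular, the stability assertion of [2, Theorem 2] is false.*

*Proof.* The function $k$ is continuous and $k(1)\ne0$, so it is not a finite combination of the $\phi_n$. Thus $k_n\ne0$ for infinitely many $n$, while $k_n\to0$. For such an $n$, set

$$
\delta=\psi(1)-\langle k,\psi\rangle,\qquad u(t,x)=\psi(x)+\frac{\delta}{k_n}\,e^{-\lambda_nt}\phi_n(x). \tag{13}
$$

Take $n$ so large that $\lambda_n>0$ and

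$$
|\delta|\le\beta\|k\|\,\|u[0]\| . \tag{14}
$$

This is possible: (14) is trivial if $\delta=0$, and otherwise $\|u[0]\|\ge|\delta/k_n|-\|\psi\|\to\infty$.

The function $u$ is smooth, solves the PDE, vanishes at $x=0$, and satisfies

$$
u(t,1)=\psi(1)=\langle k,\psi\rangle+\delta=\langle k,u[0]\rangle\qquad\text{for all } t\ge0 .
$$

It is therefore the solution under the input held from $t_0=0$. Its deviation is

$$
d(t)=\langle k,u[0]-u[t]\rangle=\delta\,(1-e^{-\lambda_nt}).
$$

By (14), $|d(t)|\le\beta\|k\|\,\|u[0]\|$ for all $t\ge0$. The set in (7) is empty, so (13) is the closed-loop solution for all time, and $u[t]\to\psi$.

Finally, (7) is invariant under scaling of the state. For every $\varepsilon>0$, the solution starting at $\varepsilon u[0]$ therefore tends to $\varepsilon\psi\ne0$. ∎

**Remark 4.** The proof in [2] fails in the passage from its inequality (45) to (46). That step bounds $e^{\sigma t}\|u[t_j]\|$ by $\sup_{s\le t}e^{\sigma s}\|u[s]\|$, which drops a factor $e^{\sigma(t-t_j)}$. Without a cap, this factor can be unbounded. In (12) it is accounted for by $e^{\sigma R}$.

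## 4 Numerical example

Take the data simulated in [2], namely $\theta=c=1$ and $\lambda=\pi^2$, with $\beta=0.02$ or $\beta=0.07$. Then $\kappa=\pi^2+1$ and $\psi(x)=\sin\pi x$.

The coefficients of $k$ can be computed exactly. For $f(x)=\sin n\pi x$, identity (2) shows that $g=\mathcal Kf$ solves $g''=(\kappa-n^2\pi^2)g$, with $g(0)=0$ and $g'(0)=n\pi$. Also $g(1)=-\langle k,f\rangle$. For $n=1$ and $n=24$, this gives

$$
\langle k,\sin\pi x\rangle=-\pi\sinh1,\qquad \langle k,\sin24\pi x\rangle=-\frac{24\pi\sin\nu}{\nu},\qquad \nu=\sqrt{575\pi^2-1}.
$$

Hence $\delta=\pi\sinh1$, and (13) with $n=24$ becomes

$$
u(t,x)=\sin\pi x+A\,e^{-575\pi^2t}\sin24\pi x,\qquad A=-\frac{\nu\sinh1}{24\sin\nu}\approx51.2 .
$$

Since $\|k\|\ge|k_1|=\sqrt2\,\delta$ and $\|u_0\|\ge A/\sqrt2$, condition (14) holds whenever $\beta A\ge1$. This covers both values of $\beta$. With the original trigger, the input remains zero forever and the state converges to $\sin\pi x$.

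Now take $\beta=0.02$ and the cap $T=1$. Here $\|h\|\approx0.543$ and $\|k\|\approx5.61$. The bound $|J_1(s)|\le s/2$ for $s\ge0$ gives $\tilde L\le1+\kappa/\sqrt{48}<2.57$. Thus $\beta\|h\|\|k\|\tilde L<0.16$, and $\sigma=R=1$ gives $\Phi<0.66$. By Theorem 2, every solution of the capped system decays at least as fast as $e^{-t}$.

## 5 Conclusion

For $\lambda\ge\theta\pi^2$, the event-triggered controller of [2] has a uniform dwell-time and defines a well-posed closed loop. Under the small-gain condition (9) the origin is Lyapunov stable, but it is not attractive for any value of the triggering parameter. Any finite cap on the holding time gives global exponential stability under (9). The dwell-time follows from the identity (8), and the stability estimate from one scalar inequality for each sine coefficient of the target system. We have not determined the largest $\beta$ for which the capped system is exponentially stable for every finite $T$.

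## References

[1] N. Baloul, L. Baudouin, S. Ervedoza, T. Liard, and P. Lissy. Observer-based event-triggered control of infinite-dimensional linear systems. arXiv:2610.37069, 2026.

[2] N. Espitia, I. Karafyllis, and M. Krstic. Event-triggered boundary control of constant-parameter reaction–diffusion PDEs: a small-gain approach. arXiv:1909.10472, September 2019.

[3] W.P.M.H. Heemels, K.H. Johansson, and P. Tabuada. An introduction to event-triggered and self-triggered control. In *Proc. 51st IEEE Conference on Decision and Control*, pages 3270–3285, 2012.

[4] I. Karafyllis and M. Krstic. ISS with respect to boundary disturbances for 1-D parabolic PDEs. *IEEE Transactions on Automatic Control*, 61(12), 2016. arXiv:1505.06457.

[5] I. Karafyllis and M. Krstic. Sampled-data boundary feedback control of 1-D parabolic PDEs. *Automatica*, 87:226–237, 2018.

[6] R. Katz, E. Fridman, and A. Selivanov. Boundary delayed observer-controller design for reaction–diffusion systems. *IEEE Transactions on Automatic Control*, 66(1), 2021.

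[7] M. Krstic and A. Smyshlyaev. *Boundary Control of PDEs: A Course on Backstepping Designs*. SIAM, 2008.

[8] H. Logemann, R. Rebarber, and S. Townley. Stability of infinite-dimensional sampled-data systems. *Transactions of the American Mathematical Society*, 355:3301–3328, 2003.

[9] B. Rathnayake, M. Diagne, N. Espitia, and I. Karafyllis. Observer-based event-triggered boundary control of a class of reaction–diffusion PDEs. arXiv:2009.11936, 2020.

[10] A. Smyshlyaev and M. Krstic. Closed-form boundary state feedbacks for a class of 1-D partial integro-differential equations. *IEEE Transactions on Automatic Control*, 49(12):2185–2202, 2004.

[11] P. Tabuada. Event-triggered real-time scheduling of stabilizing control tasks. *IEEE Transactions on Automatic Control*, 52(9):1680–1685, 2007.

[12] M. Wakaiki and H. Sano. Event-triggered control of infinite-dimensional systems. *SIAM Journal on Control and Optimization*, 58(2), 2020. Numbering as in arXiv:1801.05521.

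[13] M. Wakaiki and H. Sano. Stability analysis of infinite-dimensional event-triggered and self-triggered control systems with Lipschitz perturbations. arXiv:1911.12916, 2019.
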